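# A SHORT PROOF OF THE GLOBAL CONVERGENCE OF AN ACTIVE SET GRADIENT METHOD FOR ℓ₁ OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng and Dai showed that, if the initial level set is bounded, every accumulation point of their nonmonotone active set gradient method for minimizing $f(x)+\mu\|x\|_1$ is stationary. We give a short, self-contained proof of this theorem. A sign inequality reduces the study of the search direction to one coordinate, and one passage to the limit replaces the usual induction for the nonmonotone line search. The proof requires only that $f$ be continuous, and continuously differentiable near the initial level set. This set need not be bounded.

## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n}\ \phi(x):=f(x)+\mu\|x\|_1, \tag{1.1}$$

with $\mu>0$ and a smooth, possibly nonconvex function $f$. Its best-known instance is the $\ell_2$-$\ell_1$ problem of compressive sensing, in which $f(x)=\frac12\|Ax-b\|^2$.

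Many methods for (1.1) are built on the shrinkage operator. Wright et al. [10] combined shrinkage with the nonmonotone acceptance rule of Grippo, Lampariello and Lucidi [3]. Wen et al. [9] analyzed a method that alternates shrinkage with subspace optimization. Cheng and Dai [1] used the shrinkage residual to estimate the zero components of a solution, and designed a gradient method around this estimate. Their main result [1, Theorem 3.1] states that, for continuously differentiable $f$ and a bounded initial level set, every accumulation point of the iterates is stationary.

The proof in [1], which is the only one we know, has two parts. The first shows that the steps tend to zero. It follows the induction of [3], which carries two limit relations backwards from the indices attaining the reference values. The second fixes four index sets along a subsequence, expands the objective on each of them, and verifies the optimality conditions set by set in the limit. The induction of [3] remains the usual tool for this line search; see Kanzow and Mehlitz [5, Proposition 4.1], Liu et al. [7, Lemma 3.7], and Jia and Wang [4, Proposition 4.1]. These papers allow more general nonsmooth terms, but their results are for proximal gradient methods or for abstract schemes with a relative error condition.

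We prove the theorem of Cheng and Dai by comparing two facts: the steps are bounded away from zero near a nonstationary point, and arbitrarily short steps occur near an accumulation point. This scheme is classical; see Polak [8]. The simplification lies in the proofs of the two facts:

(a) We linearize $\|\cdot\|_1$ at the *trial point*. For small steps, every coordinate then makes a nonpositive first-order contribution to the change in $\phi$, even if it crosses zero. Hence only one coordinate has to be estimated, and no index sets have to be followed to the limit.

(b) We take the limit of a block of consecutive iterates *before* looking for the index that attains the reference value. The induction then becomes unnecessary, as do uniform continuity and the boundedness of the level set.

Passing to the limit in consecutive iterates is the idea behind the convergence theorem of Zangwill [11] and the invariance principle of LaSalle [6]. The observation that we apply to the limit block appears in [7, Lemma 3.8] for sequences whose reference value is eventually constant. For proximal gradient methods, a local statement on vanishing steps without a bounded level set is proved by induction in [4].

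Section 2 describes the method and proves the first fact. Section 3 proves the second and deduces the convergence theorem. It ends with a direct proof of the identification property from [1] under the strong second-order condition, which the convergence theorem does not use. Section 4 contains concluding remarks.

We write $\|\cdot\|$ for the Euclidean norm and $g=\nabla f$. The sign function acts componentwise, with $\operatorname{sgn}(0)=0$.

## 2. Motivation and properties

Let $x^0$ be the initial point and $\Omega=\{x:\phi(x)\le\phi(x^0)\}$. The following assumption is in force throughout.

**Assumption 2.1.** *The function $f$ is continuous on $\mathbb R^n$ and continuously differentiable on an open set $N\supset\Omega$.*

In particular, $\Omega$ is closed. The hypotheses of [1] imply Assumption 2.1 and require in addition that $\Omega$ be bounded.

A point $x\in N$ is *stationary* for (1.1) if, for every $i$,

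$$g_i(x)+\mu\operatorname{sgn}(x_i)=0\ \text{ when }x_i\ne0,\qquad |g_i(x)|\le\mu\ \text{ when }x_i=0. \tag{2.1}$$

We now recall the method of [1]. The shrinkage operator is given componentwise by $S(y,\tau)=\operatorname{sgn}(y)\max\{|y|-\tau,0\}$. For positive constants $\nu,c_1,c_2$, put

$$\psi_\nu(x)=S(x-\nu g(x),\nu\mu)-x,\qquad \rho(x)=\min\{c_1,\,c_2\sqrt{\|\psi_\nu(x)\|}\}.$$

The scalar equation $S(y,\tau)=a$ means $y=a+\tau\operatorname{sgn}(a)$ if $a\ne0$, and $|y|\le\tau$ if $a=0$. Hence the continuous function $\rho$ vanishes exactly at the stationary points.

Fix $0<\alpha_{\min}\le\alpha_{\max}$. For $x\in N$ and $\lambda\in[\alpha_{\min},\alpha_{\max}]$, the search direction $d=d(x,\lambda)$ is

$$
d_i=\begin{cases}
-\lambda\,(g_i+\mu\operatorname{sgn}(x_i)), & |x_i|>\rho(x),\\
-x_i, & |x_i|\le\rho(x),\ |g_i|\le\mu,\\
-(g_i-\mu\operatorname{sgn}(g_i)), & x_i=0,\ |g_i|>\mu,\\
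-(g_i+\mu\operatorname{sgn}(x_i)), & 0<|x_i|\le\rho(x),\ |g_i|>\mu,
\end{cases} \tag{2.2}
$$

where $g_i=g_i(x)$. The four lines correspond to the sets $\mathcal F,\mathcal A_1,\mathcal A_{21},\mathcal A_{22}$ of [1]. It is immediate from (2.2) that $d=0$ at a stationary point, and that $d$ is bounded, uniformly in $\lambda$, on compact subsets of $N$.

**Algorithm 2.1** (Cheng and Dai [1]).

*Step 0.* Choose $x^0$, an integer $M\ge1$ and $\eta,\delta\in(0,1)$. Let $k=0$.

*Step 1.* Choose $\lambda^k\in[\alpha_{\min},\alpha_{\max}]$ and put $d^k=d(x^k,\lambda^k)$. Stop if $d^k=0$.

*Step 2.* With $\phi^k_{\max}=\max\{\phi(x^{k-j}):0\le j\le\min(k,M-1)\}$, let $\alpha^k$ be the largest of $1,\eta,\eta^2,\dots$ for which

$$\phi(x^k+\alpha^kd^k)\le\phi^k_{\max}-\delta\|\alpha^kd^k\|^2. \tag{2.3}$$

*Step 3.* Put $x^{k+1}=x^k+\alpha^kd^k$, increase $k$ by one and return to Step 1.

The choice of $\lambda^k$ is arbitrary, so both steplength rules of [1] are covered. Since $\phi(x^{k+1})\le\phi^k_{\max}$, the sequence $\{\phi^k_{\max}\}$ is nonincreasing and all iterates lie in $\Omega$.

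The first lemma is the sign inequality announced in (a).

**Lemma 2.1.** *Let $x\in N$, $d=d(x,\lambda)$ and $z=x+td$, where $0<t<1$ and $t\|d\|\le\rho(x)$. Then*

$$(g_i(x)+\mu\operatorname{sgn}(z_i))\,d_i\le0\qquad\text{for every } i.$$

*Proof.* In the first line of (2.2) we have $|td_i|<|x_i|$, so $\operatorname{sgn}(z_i)=\operatorname{sgn}(x_i)$ and the product equals $-d_i^2/\lambda$. In the second line we have $z_i=(1-t)x_i$, so the product equals $-g_ix_i-\mu|x_i|\le0$. In the last two lines we have $|g_i|>\mu$, so both $g_i+\mu\operatorname{sgn}(z_i)$ and $-d_i$ have the sign of $g_i$. □

Consequently, one coordinate that violates (2.1) is enough to produce uniform descent.

**Lemma 2.2.** *Let $\bar x\in N$ be nonstationary. There is $\epsilon\in(0,1)$ such that, whenever $\|x-\bar x\|\le\epsilon$, $0<t\le\epsilon$ and $\lambda\in[\alpha_{\min},\alpha_{\max}]$, the direction $d=d(x,\lambda)$ satisfies*

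$$\|d\|\ge\epsilon\qquad\text{and}\qquad\phi(x+td)\le\phi(x)-\delta\|td\|^2. \tag{2.4}$$

*Proof.* Let $p$ be an index at which $\bar x$ violates (2.1). There is $c>0$ such that, for all $x$ and $z$ near $\bar x$ and all $\lambda$,

$$|g_p(x)+\mu\operatorname{sgn}(z_p)|\ge c\qquad\text{and}\qquad|d_p|\ge c. \tag{2.5}$$

To see this, put $\kappa=\min\{1,\alpha_{\min}\}$. If $\bar x_p=0$, both quantities are at least $\kappa(|g_p(x)|-\mu)$. If $\bar x_p\ne0$, then $x_p$ and $z_p$ have the sign of $\bar x_p$, and both quantities are at least $\min\{|x_p|,\ \kappa|g_p(x)+\mu\operatorname{sgn}(\bar x_p)|\}$. In each case the lower bound is continuous in $x$ and positive at $\bar x$.

Now put $z=x+td$ and $s=\operatorname{sgn}(z)$, and let $x\to\bar x$ and $t\downarrow0$. Since $d$ stays bounded and $\rho(x)\to\rho(\bar x)>0$, both Lemma 2.1 and (2.5) eventually apply. Keeping only the $p$-th term of the inner product, we obtain

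$$(g(x)+\mu s)^Td\le-c^2.$$

Moreover, $\|z\|_1=s^Tz$ and $\|x\|_1\ge s^Tx$, so $\|z\|_1-\|x\|_1\le t\,s^Td$. By the mean value theorem, $f(z)-f(x)=t\,g(\xi)^Td$ for some $\xi$ between $x$ and $z$. Therefore

$$\frac{\phi(z)-\phi(x)+\delta\|td\|^2}{t}\le-c^2+(g(\xi)-g(x))^Td+\delta t\|d\|^2.$$

The right-hand side tends to $-c^2$, uniformly in $\lambda$. Hence (2.4) holds for every sufficiently small $\epsilon\le c$. □

Since $\phi(x^k)\le\phi^k_{\max}$, Lemma 2.2 with $\bar x=x^k$ shows that the line search always terminates. It also shows that the algorithm stops only at a stationary point.

*Remark 2.1.* The proof of [1, Theorem 3.1] applies the identity $|x_i+td_i|-|x_i|=td_i\operatorname{sgn}(x_i)$ at a rejected trial step, for indices in the fourth line of (2.2). The identity requires that the coordinate not cross zero, which is not verified there when $x_i^k\to0$. Lemma 2.1 permits such crossings.

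## 3. Convergence analysis

We first show that arbitrarily short steps occur near every accumulation point.

**Lemma 3.1.** *Let $x^*$ be an accumulation point of an infinite sequence $\{x^k\}$ generated by Algorithm 2.1. Then there is an infinite index set $K$ along which both $x^k\to x^*$ and $x^{k+1}\to x^*$.*

*Proof.* Choose $K$ along which $x^k\to x^*$. The sequence $\{\phi^k_{\max}\}$ is nonincreasing, and $\phi^k_{\max}\ge\phi(x^k)\to\phi(x^*)$ along $K$. Thus it has a finite limit $\bar\phi$.

The successors of a bounded set of iterates form a bounded set, because $\alpha^k\le1$ and $d$ is bounded on bounded subsets of the closed set $\Omega$. After thinning $K$, we may therefore assume that $x^{k+j}\to y^j$ along $K$ for $j=0,\dots,M$, where $y^0=x^*$. Passing to the limit in (2.3) and in $\phi^{k+M}_{\max}=\max_{1\le j\le M}\phi(x^{k+j})$ gives

$$\phi(y^j)\le\bar\phi-\delta\|y^j-y^{j-1}\|^2\quad(1\le j\le M),\qquad \max_{1\le j\le M}\phi(y^j)=\bar\phi.$$

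Let $j\ge1$ be the smallest index with $\phi(y^j)=\bar\phi$. The inequality forces $y^{j-1}=y^j$, so $\phi(y^{j-1})=\bar\phi$ as well. By minimality $j=1$, and hence $y^1=y^0=x^*$. □

The next theorem is [1, Theorem 3.1], without the hypothesis that $\Omega$ is bounded.

**Theorem 3.1.** *Under Assumption 2.1, Algorithm 2.1 either stops at a stationary point of (1.1), or generates an infinite sequence all of whose accumulation points are stationary.*

*Proof.* Finite termination was treated after Lemma 2.2. Let $x^*$ be an accumulation point of an infinite sequence of iterates, so that $x^*\in\Omega\subset N$. Suppose that $x^*$ is nonstationary, and take $\epsilon$ from Lemma 2.2 with $\bar x=x^*$. Whenever $\|x^k-x^*\|\le\epsilon$, every trial steplength not exceeding $\epsilon$ satisfies (2.3). Hence $\alpha^k\ge\eta\epsilon$, and

$$\|x^{k+1}-x^k\|=\alpha^k\|d^k\|\ge\eta\epsilon^2.$$

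This contradicts Lemma 3.1. □

For completeness, we also give a direct proof of the identification property [1, Theorem 2.1], which is deduced there from lemmas of [9]. The argument is standard: a local error bound is combined with the square-root threshold of Facchinei, Fischer and Kanzow [2]. The hypothesis is the strong second-order sufficient condition, which we state in its usual form.

**Theorem 3.2.** *Let $\bar x\in N$ be stationary, and let $f$ be twice differentiable at $\bar x$ with Hessian $H$. Suppose that, for some $\omega>0$, we have $u^THu\ge\omega\|u\|^2$ for every $u$ that vanishes on $\{i:|g_i(\bar x)|<\mu\}$. Then, for all $x$ near $\bar x$,*

$$\{i:|x_i|\le\rho(x)\}=\{i:\bar x_i=0\}.$$

*Proof.* Put $e=x-\bar x$, $\psi=\psi_\nu(x)$ and

$$u=e+\psi=S(x-\nu g(x),\nu\mu)-S(\bar x-\nu g(\bar x),\nu\mu).$$

Scalar shrinkage is nondecreasing and $1$-Lipschitz, so $\|u\|^2\le u^T\big(e-\nu(g(x)-g(\bar x))\big)$. Equivalently,

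$$\nu\,u^T(g(x)-g(\bar x))\le-u^T\psi. \tag{3.1}$$

If $|g_i(\bar x)|<\mu$, then $\bar x_i=0$ and $|x_i-\nu g_i(x)|<\nu\mu$ for $x$ near $\bar x$, so $u_i=0$. Thus $u^THu\ge\omega\|u\|^2$. Inserting $g(x)-g(\bar x)=H(u-\psi)+o(\|e\|)$ into (3.1) now gives

$$\omega\|u\|\le(\|H\|+1/\nu)\|\psi\|+o(\|e\|).$$

Since $\|e\|\le\|u\|+\|\psi\|$, it follows that $\|e\|=O(\|\psi\|)$. As $x\to\bar x$ we have $\psi\to0$, and therefore $\|e\|\le\rho(x)$ near $\bar x$. This gives $|x_i|\le\rho(x)$ when $\bar x_i=0$. When $\bar x_i\ne0$, we have $|x_i|>\rho(x)$ near $\bar x$ because $\rho(x)\to0$. □

## 4. Conclusions

We have derived the global convergence theorem of Cheng and Dai from a coordinatewise sign inequality and the limit of $M+1$ consecutive iterates. The proof uses only the mean value theorem and the Bolzano–Weierstrass theorem, and it holds under Assumption 2.1 for every choice of $\lambda^k\in[\alpha_{\min},\alpha_{\max}]$. A bounded level set serves only to guarantee that accumulation points exist. The proof of Lemma 3.1 also applies to any other method that uses the rule (2.3) with a continuous objective and steps that are bounded on bounded sets.
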